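\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof of the proximal DC approach\\
for the quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Zhao and Ding wrote the quadratic assignment problem (QAP) as a rank
constrained doubly nonnegative (DNN) problem, and proved that a proximal
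difference of convex functions algorithm (DCA) converges to a stationary point
of the penalized problem. In this paper, we give a short proof of their
convergence theorem which uses neither the Kurdyka--\L ojasiewicz inequality nor
nonconvex subdifferentials. Two elementary inequalities show that each step of
the algorithm is at most $1+\sqrt2$ times as long as a corresponding chord of one
fixed curve. This curve is bounded and semialgebraic, so its chords are summable.
Moreover, the proof works for every proximal parameter, and it bounds the total
length of the iterates independently of the initial point.
\end{abstract}

\section{Introduction}

The quadratic assignment problem (QAP) of Koopmans and Beckmann \cite{KB57} asks
for the cheapest placement of $n$ facilities at $n$ sites when the cost depends
on pairs of facilities. In matrix form, it reads
\begin{equation}\label{eq:QAP}
\min\left\{\ip{X}{AXB+C}\mid X\in\Pi^{n\times n}\right\},
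\end{equation}
where $A,B,C$ are real $n\times n$ matrices, $A$ and $B$ are symmetric, and
$\Pi^{n\times n}$ consists of the permutation matrices.

Starting from the conic model of Povh and Rendl \cite{PR09}, Jiang, Zhao and Ding
\cite{JZD19} recast \eqref{eq:QAP} as a doubly nonnegative (DNN) problem with a
rank one constraint. They replaced this constraint by a penalty which is a
difference of convex functions (DC), and applied a proximal DC algorithm (DCA).
The exactness of the penalty for the QAP was later established without extra
assumptions by Qian et al.\ \cite{QPBQ24}. The main convergence theorem
\cite[Theorem 5]{JZD19} states that the whole sequence of iterates converges to a
stationary point of the penalized problem. This is the theorem we reprove.

Stationarity of accumulation points is the easy part of such a result; see
\cite[Proposition 3]{JZD19}, and \cite{FL25,KKL26} for related projected
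subgradient methods. Convergence of the whole sequence is usually derived from
the Kurdyka--\L ojasiewicz (KL) inequality \cite{Kur98,AMA05,AB09}. For the DCA
this was done by Le Thi, Huynh and Pham Dinh \cite{LHP18}, who require a smooth
component in the primal or the dual problem. Two nonsmooth components were
treated by Banert and Bo\c{t} \cite{BB19}, for a double-proximal method, and by
Liu, Pong and Takeda \cite{LPT19}, in both cases through a nonsmooth primal-dual
potential. The proof in \cite{JZD19} invokes \cite[Theorem 3.1]{LPT19}. Written
out, it consists of a descent estimate and a limiting subgradient estimate for a
potential in three matrix variables, the constancy of this potential on the set
of accumulation points, the nonsmooth KL inequality \cite{BDLS07}, its
uniformization \cite{BST14}, and a summation argument with a concave
desingularizing function.

In this paper, we keep a descent estimate and replace all the remaining steps by
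the single inequality \eqref{eq:chord}, which compares a step with a chord of a
fixed curve. Apart from basic convex analysis, we use only the Tarski--Seidenberg
theorem and the piecewise monotonicity of semialgebraic functions of one
variable. Both facts already underlie the proof of the KL inequality.

The two objects in our proof are known. The potential is a difference of Moreau
envelopes, as studied by Hiriart-Urruty \cite{HU91}, Themelis, Hermans and
Patrinos \cite{THP20}, and Sun and Sun \cite{SS21}. The curve is the
\emph{talweg}, which picks a point of smallest gradient on each level set.
Kurdyka \cite{Kur98} used such a curve to prove his inequality, D'Acunto and
Kurdyka \cite{DK21} compared its length with that of gradient trajectories, and
Bolte et al.\ \cite{BDLM10} characterized the KL inequality through it. Uniform
length bounds for the gradient method were derived from the KL inequality by Josz
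\cite{Josz23}. Our contribution is the direct comparison of discrete steps with
chords of the talweg, which we have not found in the literature. It needs no
derivative of the curve and no desingularizing function.

We close with some notation. The space $\mathcal S^q$ of real symmetric
$q\times q$ matrices carries the trace inner product and the Frobenius norm
$\|\cdot\|$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$.
The cones of positive semidefinite and of entrywise nonnegative matrices in
$\mathcal S^q$ are $\mathcal S^q_+$ and $\mathcal N^q$. We write $I$ for the
identity, $E$ for the all-ones matrix, and $Y^{ij}$ for the $n\times n$ blocks of
$Y\in\mathcal S^{n^2}$. For a nonempty closed convex set $Q$, the projection onto
$Q$ is $P_Q$ and the normal cone at $Y\in Q$ is $\mathcal N_Q(Y)$. Thus
$Y=P_Q(Z)$ if and only if $Y\in Q$ and $Z-Y\in\mathcal N_Q(Y)$. The symbol
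$\partial$ always denotes the subdifferential of a convex function. Results of
\cite{JZD19} are numbered as in its arXiv version of August 2019.

\section{The rank constrained DNN form of the QAP}

Put $\overline C=B\otimes A+\operatorname{Diag}(\vect(C))$. The model of
\cite{JZD19} is
\begin{equation}\label{eq:DNN}
\begin{array}{cl}
\min & \ip{\overline C}{Y}\\[3pt]
\text{s.t.} & \sum_{i=1}^nY^{ii}=I,\quad \ip{I}{Y^{ij}}=\delta_{ij},\quad
i,j\in\{1,\dots,n\},\\[3pt]
& \ip{E}{Y}=n^2,\quad Y\in\mathcal S^{n^2}_+\cap\mathcal N^{n^2},\quad
\rank(Y)\le1.
\end{array}
\end{equation}
Its equivalence with \eqref{eq:QAP} is \cite[Theorem 1]{JZD19}, where part of the
proof is referred to \cite{PR09}. For completeness, we give a direct argument
based on the familiar description of permutation matrices as the nonnegative
orthogonal matrices.

\begin{theorem}\label{thm:equiv}
The map $X\mapsto\vect(X)\vect(X)^T$ is a bijection from $\Pi^{n\times n}$ onto
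the feasible set of \eqref{eq:DNN}, and it preserves objective values.
\end{theorem}

\begin{proof}
Let $X$ have columns $x_1,\dots,x_n$, and let $Y=\vect(X)\vect(X)^T$. Then
$Y^{ij}=x_ix_j^T$, so $\sum_iY^{ii}=XX^T$ and $\ip{I}{Y^{ij}}=x_i^Tx_j$. If
$X\in\Pi^{n\times n}$, it follows that $Y$ is feasible. Its diagonal is
$\vect(X)$, which gives injectivity and, together with
$(B\otimes A)\vect(X)=\vect(AXB)$, the equality of objective values.

Conversely, a feasible $Y$ has the form $\vect(X)\vect(X)^T$. Since $Y\ge0$, we
may replace the entries of $X$ by their absolute values. The columns of $X$ are
then nonnegative and orthonormal. Their supports are $n$ disjoint nonempty
subsets of $\{1,\dots,n\}$, hence singletons, and $X\in\Pi^{n\times n}$.
\end{proof}

\section{Convergence of the DCA for the rank constrained DNN problem}
\label{sec:DCA}

In this section, we work in the general setting of \cite[Section 4]{JZD19}. Let
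$\overline C\in\mathcal S^q$ be arbitrary, let
$\mathcal A:\mathcal S^q\to\mathbb R^m$ be linear, let $b\in\mathbb R^m$, and put
\[
\Omega:=\left\{Y\in\mathcal S^q_+\cap\mathcal N^q\mid\mathcal A(Y)=b\right\}.
\]

\begin{assumption}\label{ass}
$\Omega$ is nonempty and bounded.
\end{assumption}

This holds for the constraints of \eqref{eq:DNN} other than the rank constraint,
because they fix the trace of $Y$. With $p(Y):=\|Y\|_2$ and $\rho>0$, the
penalized problem is
\begin{equation}\label{eq:pen}
\min\left\{\ip{\overline C}{Y}+\rho\left(\|Y\|_*-p(Y)\right)\mid
Y\in\Omega\right\}.
\end{equation}
A point $Y\in\Omega$ is \emph{stationary} for \eqref{eq:pen} if
$(\overline C+\rho I+\mathcal N_\Omega(Y))\cap\rho\,\partial p(Y)\ne\emptyset$.

\begin{algo}[proximal DCA \cite{JZD19}]\label{alg}
Fix $\sigma>0$ and $Y^0\in\Omega$. For $k=0,1,\dots$, take any
$W^k\in\partial p(Y^k)$ and set
\[
Y^{k+1}=\argmin_{Y\in\Omega}\Big\{\ip{\overline C}{Y}+\rho\|Y\|_*
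-\rho\big(p(Y^k)+\ip{W^k}{Y-Y^k}\big)+\frac1{2\sigma}\|Y-Y^k\|^2\Big\}.
\]
\end{algo}

In \cite{JZD19} the algorithm stops when $Y^{k+1}=Y^k$. In that case we repeat
the last step forever, so that the sequence is always infinite.

We first describe a step by two projections. Define the compact convex set $D$
and the matrices $V^k,Z^k$ by
\[
D:=\left\{\sigma(\rho W-\overline C-\rho I)\mid W\in\mathcal S^q,\
\|W\|_*\le1\right\},
\]
\[
V^k:=\sigma(\rho W^k-\overline C-\rho I),\qquad Z^k:=Y^k+V^k.
\]
The spectral norm is the support function of the nuclear norm unit ball, so
$\partial p(Y)$ is the set of maximizers of $\ip{Y}{\cdot}$ over that ball
\cite[Corollary 23.5.3]{Roc70}. Hence
\begin{equation}\label{eq:max}
V^k\in D\quad\text{and}\quad\ip{Y^k}{V}\le\ip{Y^k}{V^k}\quad\forall\,V\in D,
\end{equation}
that is, $Z^k-V^k\in\mathcal N_D(V^k)$. Moreover, $\|Y\|_*=\ip{I}{Y}$ on
$\Omega$, so the objective of the subproblem is $\frac1{2\sigma}\|Y-Z^k\|^2$ plus
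a constant. Therefore
\begin{equation}\label{eq:proj}
P_D(Z^k)=V^k\quad\text{and}\quad P_\Omega(Z^k)=Y^{k+1}.
\end{equation}

Next, we introduce two continuous maps on $\mathcal S^q$:
\[
\Phi(Z):=\tfrac12\left(\dist(Z,\Omega)^2+\dist(Z,D)^2-\|Z\|^2\right),\qquad
R(Z):=Z-P_\Omega(Z)-P_D(Z).
\]
By \eqref{eq:proj}, we have $R(Z^k)=Y^k-Y^{k+1}$. The following lemma bounds a
decrease of $\Phi$ from below along the iterates, and from above between
arbitrary points.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, for all $k\ge0$ and all $Z,Z'\in\mathcal S^q$,
\begin{align}
\Phi(Z^k)-\Phi(Z^{k+1})&\ge\tfrac12\|R(Z^k)\|^2,\label{eq:lower}\\
\Phi(Z)-\Phi(Z')&\le\|R(Z)\|\,\|Z-Z'\|+\tfrac12\|Z-Z'\|^2.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Since $\|Z-Y\|^2+\|Z-V\|^2-\|Z\|^2=\|Z-Y-V\|^2-2\ip{Y}{V}$, we have
\begin{equation}\label{eq:min}
\Phi(Z)=\min_{Y\in\Omega,\,V\in D}\left\{\tfrac12\|Z-Y-V\|^2-\ip{Y}{V}\right\},
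\end{equation}
and the minimum is attained at $(P_\Omega(Z),P_D(Z))$. Using in turn the pair
$(Y^{k+1},V^{k+1})$ in \eqref{eq:min}, then \eqref{eq:max} at index $k+1$, and
then \eqref{eq:proj}, we obtain
\[
\Phi(Z^{k+1})\le-\ip{Y^{k+1}}{V^{k+1}}\le-\ip{Y^{k+1}}{V^k}
=\Phi(Z^k)-\tfrac12\|R(Z^k)\|^2 .
\]
This is \eqref{eq:lower}. For $Q=\Omega$ and $Q=D$, the function
$\frac12\dist(\cdot,Q)^2$ is convex with gradient $Z-P_Q(Z)$ at $Z$
\cite{Mor65}. Adding the two gradient inequalities and subtracting
$\frac12\|Z'\|^2=\frac12\|Z\|^2+\ip{Z}{Z'-Z}+\frac12\|Z'-Z\|^2$ gives
\[
\Phi(Z')\ge\Phi(Z)+\ip{R(Z)}{Z'-Z}-\tfrac12\|Z'-Z\|^2,
\]
and \eqref{eq:upper} follows from the Cauchy--Schwarz inequality.
\end{proof}

Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination
of solution sets of polynomial inequalities, and that a map is semialgebraic if
its graph is. We need two textbook facts.
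\begin{itemize}
\item[(a)] (Tarski--Seidenberg \cite[Proposition 2.2.4]{BCR98}.) A set defined
from polynomial inequalities by finitely many logical connectives and
quantifiers over real variables is semialgebraic.
\item[(b)] (Monotonicity \cite[Chapter 3, (1.2)]{vdD98}.) If $u$ is a real
semialgebraic function on an interval, then removing finitely many points splits
the interval into subintervals on each of which $u$ is monotone. In particular,
if $u$ is bounded, then it has finite total variation.
\end{itemize}
The condition $Y\in\mathcal S^q_+$ says that $x^TYx\ge0$ for all $x$, and
$\|W\|_*\le1$ says that $\ip{W}{Z}\le1$ whenever $I\pm Z\in\mathcal S^q_+$. So,
by (a), the sets $\Omega$ and $D$ are semialgebraic, and hence so are
$\Omega+D$, the two projections, $\Phi$ and $R$.

We can now prove the main theorem. It contains \cite[Theorem 5]{JZD19}, which
asserts the convergence for $\sigma\le1/\|\overline C+\rho I\|$.

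\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\rho,\sigma>0$. Then every sequence
$\{Y^k\}$ generated by Algorithm \ref{alg} converges to a stationary point of
\eqref{eq:pen}. Moreover, $\sum_{k\ge0}\|Y^{k+1}-Y^k\|\le L$ for a finite
constant $L$ which depends neither on $Y^0$ nor on the choice of the $W^k$.
\end{theorem}

\begin{proof}
The compact convex set $K:=\Omega+D$ contains every $Z^k$. For $t$ in the
interval $\Phi(K)$, the set
\[
\argmin\left\{\|R(Z)\|\mid Z\in K,\ \Phi(Z)=t\right\}
\]
is nonempty and compact. Let $\gamma(t)$ be its lexicographically smallest
element, with the matrix entries listed in a fixed order. The map $\gamma$ is
bounded, and it is semialgebraic by (a). Applying (b) to each entry, we see that
$\gamma$ has finite total variation $\ell$. (It need not be continuous.)

Put
\[
t_k:=\Phi(Z^k),\qquad d_k:=\|Y^{k+1}-Y^k\|=\|R(Z^k)\|,\qquad
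c_k:=\|\gamma(t_{k+1})-\gamma(t_k)\|.
\]
By the definition of $\gamma$, we have $\Phi(\gamma(t_k))=t_k$ and
$\|R(\gamma(t_k))\|\le d_k$. Thus \eqref{eq:lower}, followed by \eqref{eq:upper}
with $Z=\gamma(t_k)$ and $Z'=\gamma(t_{k+1})$, yields
\begin{equation}\label{eq:chord}
\tfrac12d_k^2\le t_k-t_{k+1}\le d_kc_k+\tfrac12c_k^2 .
\end{equation}
Hence $(d_k-c_k)^2\le2c_k^2$, and so $d_k\le(1+\sqrt2)c_k$. Since $\{t_k\}$ is
nonincreasing, $\sum_kc_k\le\ell$. Therefore $\sum_kd_k\le L:=(1+\sqrt2)\ell$,
and $\{Y^k\}$ converges to some $\overline Y\in\Omega$. The curve $\gamma$, and
with it $L$, depends only on $\Omega$ and $D$.

Finally, let $\overline W$ be an accumulation point of the bounded sequence
$\{W^k\}$. Then $\overline W\in\partial p(\overline Y)$, because $\partial p$ has
a closed graph. Passing to the limit in \eqref{eq:proj} gives
$\overline Y=P_\Omega\big(\overline Y+\sigma(\rho\overline W-\overline C-\rho
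I)\big)$, that is,
$\rho\overline W\in\overline C+\rho I+\mathcal N_\Omega(\overline Y)$. So
$\overline Y$ is stationary.
\end{proof}

\begin{remark}
A separate statement, \cite[Proposition 5]{JZD19}, asserts that for large $\rho$
the iterates eventually have rank at most one, provided that a Slater condition
holds and $W^k$ is formed from a leading eigenvector of $Y^k$. We do not reprove
it, because it fails without further hypotheses. Take $q=2$, $\overline C=0$,
the constraints $\ip{I}{Y}=4$ and $Y_{12}=1$, and $Y^0=I+E$. The map $\mathcal A$
is onto and $Y^0$ is positive definite with positive entries, so the Slater
condition holds. Also, $\Omega$ contains the rank one matrices with diagonal
$(2\pm\sqrt3,2\mp\sqrt3)$. However, $\partial p(Y^0)=\{E/2\}$ and
$\ip{I-E/2}{Y}=1$ for all $Y\in\Omega$. Hence, for all $\rho$ and $\sigma$, the
algorithm stays at $Y^0$, which has rank two.
\end{remark}

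\section{Extensions}

In this section, we point out that the argument is not tied to the DNN cone. Let
$g$ be a proper closed convex function and $h$ a finite convex function on
$\mathbb R^N$, both semialgebraic. After absorbing $\sigma$ into $g$ and $h$, the
proximal DCA for minimizing $g-h$ is
\[
v^k\in\partial h(x^k),\qquad z^k=x^k+v^k,\qquad x^{k+1}=\prox_g(z^k).
\]
For level-bounded $g-h$, the following result is also covered by \cite{LPT19}.

\begin{theorem}
If $\{x^k\}$ is bounded, then it converges to a point $\bar x$ with
$\partial g(\bar x)\cap\partial h(\bar x)\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $h^*$ be the conjugate of $h$, and let
$e_g(z):=\min_x\{g(x)+\frac12\|z-x\|^2\}$ be the Moreau envelope, which is convex
with gradient $z-\prox_g(z)$ \cite{Mor65}. Put
$R(z):=z-\prox_g(z)-\prox_{h^*}(z)$ and
\[
\Phi(z):=e_g(z)+e_{h^*}(z)-\tfrac12\|z\|^2
=\min_{x,v}\left\{g(x)+h^*(v)-\ip{x}{v}+\tfrac12\|z-x-v\|^2\right\}.
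\]
Both maps are continuous and semialgebraic, and \eqref{eq:upper} follows from the
two gradient inequalities as before. Since $v^k$ minimizes
$h^*-\ip{x^k}{\cdot}$, we have $\prox_{h^*}(z^k)=v^k$ and $R(z^k)=x^k-x^{k+1}$.
The same property at index $k+1$ gives
\begin{align*}
\Phi(z^{k+1})&\le g(x^{k+1})+h^*(v^{k+1})-\ip{x^{k+1}}{v^{k+1}}\\
&\le g(x^{k+1})+h^*(v^k)-\ip{x^{k+1}}{v^k}=\Phi(z^k)-\tfrac12\|R(z^k)\|^2,
\end{align*}
which is \eqref{eq:lower}. The sequence $\{v^k\}$ is bounded
\cite[Theorem 24.7]{Roc70}, so some closed ball $K$ contains all $z^k$. With this
$K$, the first two paragraphs of the proof of Theorem \ref{thm:main} show that
$\{x^k\}$ converges to some $\bar x$. Any accumulation point $\bar v$ of
$\{v^k\}$ satisfies $\bar v\in\partial h(\bar x)$ and
$\bar x=\prox_g(\bar x+\bar v)$, that is, $\bar v\in\partial g(\bar x)$.
\end{proof}

\section{Conclusion}

We have derived the convergence of the proximal DCA for the penalized DNN problem
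from two inequalities for a sum of squared distances and from the finite
variation of one semialgebraic curve. The argument gives a length bound which is
uniform in the initial point, but it does not give a rate of convergence. It
would be interesting to find conditions on the initial point under which the
limit has rank one, and so yields a permutation by Theorem \ref{thm:equiv}.

\end{document}
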